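\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Uncomputable channel capacity for binary messages with a given autocorrelation function:\\ Universality of the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy of binary messages, which fixes their transmission rate over a memoryless channel, is studied when the whole autocorrelation function is prescribed: finitely many coefficients, and zero at all larger distances. Along any rational affine family of coefficients this entropy is concave and computable from above. We prove that every such function occurs, up to an arbitrarily small additive constant followed by a change of scale. Consequently, below an absolute constant, the positive entropies of rational autocorrelation functions are exactly the upper semicomputable numbers, and no algorithm estimates the capacity within any fixed factor. Our examples have a very large range. Uncomputable values occur only on the boundary of the phase space. In its interior, the transfer matrix with $K$ coefficients gives the entropy with error $O(1/K)$.
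\end{abstract}

\maketitle

The rate at which messages can cross a noisy channel is set by their entropy. For a binary symmetric channel with flip probability $f$, and messages of entropy $H$ per bit, Shannon's theorem \cite{shannon} gives the largest number of message bits that can be sent reliably per channel use,
\begin{equation}
R^{\star}=\frac{1-H_2(f)}{H},\label{cap}
\end{equation}
where $H_2$ is the binary entropy function. We fix a rational $f<1/2$ and call $R^\star$ the capacity.

Kanter and Rosemarin \cite{KR} described a message $X\in\{\pm1\}^L$ by its periodic autocorrelation coefficients $L^{-1}\sum_iX_iX_{i+d}$. They calculated the corresponding entropy by a transfer matrix, and used it to decode uncompressed messages. Let $\Omega$ count the messages whose first $K$ coefficients are within $\epsilon$ of $C_1,\dots,C_K$. As $L\to\infty$ and then $\epsilon\to0$, the quantity $L^{-1}\log_2\Omega$ tends to \cite{standard}
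\begin{equation}
H^{(K)}(C)=\inf_{y\in\mathbb R^K}\Big[\log_2\lambda(y)-\sum_{d=1}^Ky_dC_d\Big]
=\max\big\{h(X):\av{X_0X_d}=C_d\text{ for }1\le d\le K\big\}.\label{HK}
\end{equation}
Here $\lambda(y)$ is the principal eigenvalue of the transfer matrix with weight $2^{\sum_dy_dX_iX_{i+d}}$ per site. The maximum is over binary \emph{sources}, meaning stationary processes that need not be ergodic, and $h$ is the entropy rate. An empty maximum is $-\infty$.

Each additional coefficient can only lower the entropy. When all of them are used, the entropy in Eq.~(\ref{cap}) is
\begin{equation}
H(C)=\lim_{K\to\infty}H^{(K)}(C)=\max\big\{h(X):\av{X_0X_d}=C_d\text{ for all }d\ge1\big\}.\label{H}
\end{equation}
The second equality holds because the sources form a compact set on which $h$ is upper semicontinuous. We say that $C$ has \emph{range} $k$ if $C_d=0$ for all $d>k$, and that it is \emph{realizable} if $H(C)>-\infty$. The realizable functions of range $k$ form the phase space, a compact convex subset of $\mathbb R^k$.

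This paper addresses two questions:
\begin{itemize}
\item which functions, and which numbers, arise as $H(C)$ when $C$ has finite range?
\item how large must the transfer matrix be to bring the rate close to the capacity?
\end{itemize}

For real-valued messages the first question is settled by the Kolmogorov--Szeg\H o formula, an integral of the logarithm of the spectrum \cite{CT}. For discrete messages there are upper bounds of that form \cite{tamir}, and realizability is characterized by infinitely many inequalities \cite{realiz}. The closest result to ours is that of Hochman and Meyerovitch \cite{HM}: the entropies of \emph{two-dimensional} shifts of finite type are exactly the nonnegative upper semicomputable numbers, that is, infima of computable sequences of rationals. Marginal problems are also undecidable in two dimensions, whereas in one dimension finitely many local constraints reduce to a linear program \cite{marginal}. Uncomputability of capacity is known for channels with memory \cite{EP}, and for Gaussian noise whose spectrum is given by a program \cite{BGSP}. In our setting the channel is memoryless, the message is a binary chain, and the data are a finite list of pair correlations.

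Call a function $g$ on $[0,1]^q$ \emph{effectively concave} if
\begin{equation}
g(\theta)=\max\{s:(\theta,s)\in\Lambda\},\label{g}
\end{equation}
where $\Lambda$ is the part of $[0,1]^{q+1}$ cut out by a finite or infinite list of rational linear inequalities that some program prints. For $q=0$ the finite values are the upper semicomputable numbers in $[0,1]$.

\begin{theorem}\label{main}
(a) If $C(\theta)$ has a fixed finite range and is affine in $\theta\in[0,1]^q$ with rational coefficients, then $H(C(\theta))$ is effectively concave.

(b) Let $g$ be effectively concave. There is an integer $c\ge1$, and for each odd $N\ge3$ an integer $P_0$, with the following property. For every positive multiple $P$ of $P_0$ there is a rational affine family $C(\theta)$ of range $3P$ with
\begin{equation}
H(C(\theta))=\frac{c+g(\theta)\log_2N}{P}\qquad\text{for all }\theta\in[0,1]^q.\label{univ}
\end{equation}
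All of these objects can be computed from the program for $g$ and the chosen $N$ and $P$.
\end{theorem}

Since $c$ does not depend on $N$, the entropy is proportional to $g+c/\log_2N$, with an offset as small as we please.

\begin{theorem}\label{values}
(a) There is $h_0>0$ such that a number in $(0,h_0]$ equals $H(C)$ for some rational $C$ of finite range if and only if it is upper semicomputable.

(b) For every $A>1$ there is a range $k$ for which no algorithm, given a rational $C$ of range $k$ with $H(C)>0$, returns $R^\star$ within a factor $A$.

(c) There is a finite-state source (a function of a stationary, possibly reducible, finite Markov chain with rational probabilities) whose autocorrelation function $C$ has finite range and for which $H(C)$ and $R^\star$ are not computable numbers.
\end{theorem}

The transfer matrix does succeed away from the boundary of the phase space.

\begin{theorem}\label{interior}
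Let $C$ have range $k$, and suppose that every function of range $k$ within distance $\delta>0$ of $C$, in the maximum norm, is realizable. Then for $K\ge k$,
\[
H(C)\le H^{(K)}(C)\le\Big(1+\frac{k}{\delta K}\Big)H(C).
\]
\end{theorem}

\begin{proof}
Take a source attaining $H^{(K)}(C)$. Concatenate independent samples of length $K+1$, each multiplied by its own fair sign, and shift uniformly. The result has entropy at least $H^{(K)}(C)$ and autocorrelations $C'_d=C_d(1-d/(K+1))$. Thus $C'$ has range $k$ and lies within $\Delta=k/K$ of $C$. The function $C''=C+(\delta/\Delta)(C-C')$ is realizable, and $C=(\delta C'+\Delta C'')/(\delta+\Delta)$. Concavity of $H$ gives $H(C)\ge\delta H(C')/(\delta+\Delta)$.
\end{proof}

A simple case shows how vanishing coefficients can constrain a message. Put $D_i=(X_i-X_{i-1})/2$. A site with $D_i\ne0$ is a \emph{wall}, and the distance between successive walls is a \emph{gap}. Successive walls have opposite signs, and
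\begin{equation}
B(d):=\av{D_0D_d}=\tfrac14(2C_d-C_{d-1}-C_{d+1}),\qquad C_0=1,\quad C_{-d}=C_d.\label{walls}
\end{equation}
For $C=(\frac12,0,0,\dots)$ we have $B(d)=0$ for every odd $d$. If odd distances between walls occurred, the least one would occur only as a gap, and would have $B(d)<0$. So all walls have the same parity, and $H(C)=\frac12$, attained by doubled fair bits. Zeros at all distances have forced a clock of period two. We shall make them force a hierarchy of clocks that carries out a computation.

The proof of Theorem~\ref{main}(b) has four parts. We build the hierarchy on a finite graph, hide the state of the graph from pair correlations, write several binary sequences as one, and finally turn the outcome of the computation into entropy.

Three standard facts are used throughout \cite{standard}. First, $h$ is affine, so variables that are constant in time add no entropy. Second, a stationary sequence of blocks of length $T$ becomes a source after a uniform shift. Its entropy is then divided by $T$ and its correlations are averaged over a block, and every source with readable block boundaries arises in this way. Third, if a source is determined by a second source and $c$ further bits per step, its entropy exceeds that of the second by at most $c$. Equality holds when the bits are fair and independent, and both they and the second source can be read back.

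We begin with the hierarchy. A \emph{walk} on a finite directed graph is a vertex-valued source that follows the edges. Self-simulation is an idea of G\'acs, and of Durand, Romashchenko and Shen for tilings \cite{selfsim}. Here a vanishing correlation takes the place of the second dimension.

\begin{lemma}\label{hier}
From a program for $\Lambda$ one can compute a rational $\rho\in(0,\frac12)$ and a finite directed graph $G$, with vertex labels $a,b\in\{0,\pm1\}$ and $\phi\in\{0,1\}^{q+1}$, with the following properties. Call a walk orthogonal if $\av{a_0b_d}=0$ for all $d\in\Z$.

(i) Every orthogonal walk has $\av\phi\in\Lambda$ and $h\le1$.

(ii) Every point of $\Lambda$ equals $\av\phi$ for an orthogonal walk with $h=1$ and $\av{a_0a_d}=\av{b_0b_d}=\rho\,\delta_{d,0}$.
\end{lemma}

\begin{proof}
Rewrite the list as $\ell_n\le0$, $n\ge1$. Here $\ell_n$ is affine with integer coefficients, is computable in time polynomial in $n$, and satisfies $|\ell_n|\le n$ on the cube. Each original inequality occurs for infinitely many $n$ \cite{slow}.

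\emph{The graphs.} We define graphs $G_n$ such that a walk on $G_n$ writes out the computations that verify a walk on $G_{n+1}$. Let $U$ be a deterministic Turing machine with one semi-infinite tape, to be chosen below. Number by $1,\dots,Q-1$ the possible contents of a tape square, that is, a letter with or without a head state. Put $W=2^n$. Divide time into \emph{cells} of $16Q$ steps, \emph{rows} of $W$ cells, and \emph{blocks} of $W$ rows. A block lasts $T_n=16QW^2$ steps. The cell \emph{above} a given cell is the one $W$ cells earlier, also across a block boundary.

A vertex of $G_n$ holds the position in the block, which advances cyclically, a spare bit, and the following data.
\begin{itemize}
\item Constant during a cell: contents $s,\tilde s_-,\tilde s,\tilde s_+\in\{1,\dots,Q-1\}$ and signs $\mu,\tilde\mu,\nu$. The values $\tilde s_-$ and $\tilde s_+$ equal the $\tilde s$ of the previous and of the next cell.
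\item Constant during a row: $\xi,\tilde\xi\in\F_2^{n+1}$, where $\tilde\xi$ equals the $\xi$ of the previous row.
\item Constant during a block: $a',b'\in\{0,\pm1\}$ and signs $\alpha,\beta$.
\item Constant forever: the label $\phi$ and a bit $\psi\in\{0,1\}$.
\end{itemize}
The edges impose exactly these relations. The values $\tilde s,\tilde\mu$ are \emph{claims} about $s,\mu$ in the cell above, and the edges do not check them.

The labels $a$ and $b$ vanish except at the following offsets within a cell. The last two lines apply only to the first cell of a block.
\begin{equation}
\begin{array}{cc@{\qquad\qquad}cc}
\text{offset}&a&\text{offset}&b\\ \hline
0&\zeta&0&-\tilde\zeta\\
s&\mu&\tilde s&\tilde\mu\\
Q&\nu&4Q&\upsilon\nu\\
2Q&a'&8Q&b'\\
3Q&\alpha(1-a'^2)&12Q&\beta(1-b'^2)
\end{array}\label{labels}
\end{equation}
In column $j\in\F_2^n$ we put $\zeta=(-1)^{\xi\cdot(1,j)}$ and $\tilde\zeta=(-1)^{\tilde\xi\cdot(1,j)}$. The sign $\upsilon$ is $+1$ in the first $W^2/2+\ell_n(\phi)+n\psi$ cells of a block, and $-1$ in the others. Each vertex has a unique binary code of a fixed length $w_n=O(n)$, which begins with its labels $(a,b,\phi)$.

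We keep only the vertices allowed by the following rules, each of which can be checked at a single vertex.
\begin{enumerate}
\item The contents $s$ of the first row spell the initial configuration of $U$ on an input $(U,1^{n+1},v,v')$, where $v,v'\in\{0,1\}^{w_{n+1}}$. The string $v$ begins with the code of $(a',b',\phi)$, and in the cells holding $v$ we have $s=\tilde s$.
\item In the other rows, $s$ results from $\tilde s_-,\tilde s,\tilde s_+$ by one step of $U$. Neighbors outside the row are read as blank.
\item The first cell of the last row holds the head in the accepting state.
\item The spare bit is zero except in the first $T_n-1-F_n$ steps of a block, where $F_n=2W^2+(n+1)W+2$.
\end{enumerate}

This defines $G_n(U)$ for any machine $U$; it is empty if the input does not fit in a row. Now choose $U$ to be a machine that accepts $(U',1^n,v,v')$ exactly when $v\to v'$ is an edge of $G_n(U')$. Before accepting, it overwrites $v$ with $v'$ and returns its head to the first square, where it idles. The definition above makes its running time an explicit polynomial in $n$ and the size of $U'$. Put $G_n=G_n(U)$. We can compute $n_0\ge2$ such that, for $n\ge n_0$, every run on an input as in rule~1 fits into $W$ rows and $W$ columns. Let $G=G_{n_0}$.

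\emph{Proof of (i).} The sixteen numbers $4j-i$ with $0\le i,j\le3$ are distinct modulo $16$, and $0<s,\tilde s<Q$. Hence (\ref{labels}) gives, for any walk on $G_n$,
\begin{align}
T_n\av{a_0b_{16QW}}&=\sum_\iota\big\langle\mu_\iota\tilde\mu_{\iota+W}\mathbf 1[s_\iota=\tilde s_{\iota+W}]-1\big\rangle,\label{e1}\\
T_n\av{a_0b_{3Q}}&=2\ell_n(\av\phi)+2n\av\psi,\label{e2}\\
T_n\av{a_0b_{6Q+dT_n}}&=\av{a'_0b'_d}.\label{e3}
\end{align}
The sum runs over the cells of one block, and $a',b'$ are indexed by blocks.

Suppose that the walk is orthogonal. No term of (\ref{e1}) is positive, so all claims are almost surely true. Each block is then an accepting run on some $(v_t,v'_t)$, and $v_{t+1}=v'_t$. Thus $(v_t)$ is a walk on $G_{n+1}$ with labels $a',b',\phi$. It is orthogonal by (\ref{e3}), so the argument repeats at every level. Equation~(\ref{e2}) gives $\ell_n(\av\phi)\le0$ for all $n\ge n_0$, and hence $\av\phi\in\Lambda$.

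The walk on $G_n$ is determined by $(v_t)$, by $\psi$, and by $T_n-1$ \emph{free bits} per block: the $F_n$ bits in $\mu,\nu,\xi,\alpha,\beta$ and the spare bits. The entropies $h_n$ of the successive walks therefore satisfy
\begin{equation}
h_n-1\le(h_{n+1}-1)/T_n.\label{rec}
\end{equation}
Since $h_n\le w_n=O(n)$, iteration gives $h_{n_0}\le1$.

\emph{Proof of (ii).} A path with $l$ edges in $G_{n+1}$ yields $l$ accepting runs. Write them out with true claims and arbitrary free bits, and discard the first block. This \emph{lift} is a path with $(l-1)T_n$ vertices in $G_n$. Every $G_n$ with $n\ge n_0$ has a path with $16Q$ vertices and any given $\phi$, namely a blank cell in the second row. Lifting from higher and higher levels gives arbitrarily long paths in $G_n$, and hence a cycle, with that $\phi$. Mixtures of these cycles give walks on $G_n$ with any prescribed value of $\av\phi$.

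Start from such a walk at a level $n_1$, with $\av\phi\in\Lambda$, and lift it down to level $n_0$. At each level use independent fair free bits, and choose $\psi$ with $\av\psi=-\ell_n(\av\phi)/n$. Then (\ref{rec}) is an equality.

Given $(v_t)$ and $\psi$, all the signs $\zeta,\mu,\nu,\alpha,\beta$ have mean zero and are pairwise uncorrelated. Each occurs at most once in $a$ and at most once in $b$. Their contributions to $\av{a_0b_d}$ are (\ref{e1}) and (\ref{e2}), which vanish. Apart from
\[
\av{a_0^2}=\av{b_0^2}=(3W^2+1)/T_n,
\]
the only correlations left are those of $a'$ and $b'$, divided by $T_n$. At level $n_0$ the unwanted correlations in absolute value, and also $1-h$, are therefore at most $1/(T_{n_0}\cdots T_{n_1-1})$. A limit point as $n_1\to\infty$ proves (ii), by upper semicontinuity and (i). The number $\rho$ is the displayed value at $n=n_0$.
\end{proof}

We next replace the graph by constraints on correlations alone. The frequencies of its vertices are unknown, so they must not appear in these correlations.

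A source with values $x_t\in\{\pm1\}^m$ is said to have $m$ \emph{tracks}. A \emph{table} is a real array $r_{ij}(d)=r_{ji}(-d)$ with $r_{ii}(0)=1$ and $r_{ij}(d)=0$ for $|d|\ge2$. Let $H(r)$ be the largest entropy of a source with $\av{x^i_0x^j_d}=r_{ij}(d)$ for all $i,j$ and all $d\in\Z$. A table \emph{enforces} a homogeneous linear equation among the tracks if the mean square of the equation, calculated from the table, is zero. The equation then holds almost surely in every source with that table.

Linear equations can describe a symbol from any finite set $\mathcal V$. Take one track $x^\chi$ for each function $\chi:\mathcal V\to\{\pm1\}$. These tracks form a \emph{display} of $V\in\mathcal V$ with sign $\sigma$ if $x^\chi=\sigma\chi(V)$ for all $\chi$. Let $\chi_V$ be $-1$ at $V$ and $+1$ elsewhere. The tracks form a display if and only if
\begin{equation}
x^\chi=\sum_{V\in\mathcal V}\chi(V)\,\frac{x^{1}-x^{\chi_V}}2\qquad\text{for all }\chi.\label{display}
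\end{equation}
Indeed, each fraction is $0$ or $x^1$, and the equation for the constant function $\chi=1$ shows that exactly one is nonzero.

The hiding uses secret sharing, as in private circuits and zero-knowledge proofs \cite{crypto}. Broadbent and Grilo \cite{BG} applied this idea to a quantum marginal problem. We also need to know its exact cost in entropy.

\begin{lemma}\label{mask}
Let $\mathcal R\subset\{\pm1\}^w\times\{\pm1\}^w$ be invariant under negating all $2w$ signs, and let $J\subset\{1,\dots,w\}$. One can compute an integer $c_1\ge1$, depending only on $\mathcal R$ and $J$, with the following property. For any number of additional tracks $\eta$, one can compute a rational affine map $\gamma\mapsto r$ between tables such that
\[
H(r)=c_1+\max h(z,\eta).
\]
The maximum is over the sources $(z,\eta)$ for which $(z_t,z_{t+1})\in\mathcal R$ almost surely and the tracks $(z^J,\eta)$ have the table $\gamma$.
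\end{lemma}

\begin{proof}
We call the coordinates in $J$ \emph{public}. Split each coordinate of $z_t$ into $S=4w+1$ signs, called shares, whose product is that coordinate. Write $u_t$ for the array of shares and $\Pi u_t=z_t$. A \emph{frame} $(u,u',o)$ consists of two such arrays and a vector $o\in\{\pm1\}^J$. It is valid if $(\Pi u,\Pi u')\in\mathcal R$ and $o=(\Pi u)^J$.

Identify signs with bits. Validity is then a system of $1+|J|$ polynomial equations over $\F_2$, each of the form $\sum_iM_i=0$. Every term $M_i$ reads either at most $2w$ shares or a single coordinate of $o$. Add zero terms so that every equation has at least three terms and every share is read by some term.

Attach a bit $e_{ii'}=e_{i'i}$ to each pair of distinct terms of the same equation, and require
\begin{equation}
\sum_{i'}e_{ii'}=M_i\qquad\text{for every term }i.\label{flow}
\end{equation}
A complete graph is connected, so (\ref{flow}) is solvable exactly when the frame is valid. The number of solutions is then a fixed power of two. The \emph{view} of term $i$ consists of the bits it reads and its bits $e_{ii'}$. It ranges over the set $\mathcal V_i$ of tuples that satisfy its own equation in (\ref{flow}).

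An \emph{encoding} of $(z,\eta)$ is obtained as follows. For each $t$ choose shares $u_t$, a sign $\sigma_t$, and a solution of (\ref{flow}) for the frame $\sigma_t\cdot(u_t,u_{t+1},z^J_t)$. This frame is valid because $S$ is odd and $\mathcal R$ is invariant under negation. The new tracks are $\eta_t$ and the displays, with sign $\sigma_t$, of all the views. The number of choices per step is a constant $2^{c_1}$, and all the choices can be read from the tracks. Each public sign $z^j_t$ is itself a track.

Make the choices uniformly and independently, and condition on $(z,\eta)$. Two views, at any times, read at most $4w<S$ shares, so these shares are independent and fair. Their $e$-bits are uniform subject to their own two equations. To see this, note that any such assignment extends to a solution of (\ref{flow}), always in the same number of ways, because the remaining terms of each equation form a nonempty complete graph. The joint law of the two displays is therefore given by an explicit rule, which involves only the at most two public signs that they read. The rule makes sense for all values of those signs.

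Negating the public signs, the shares and the $\sigma_t$ preserves the views and negates the displays. Hence the conditional mean of one display track at time $0$ has the form $A_1z^j_0$. That of a product of two, at times $0$ and $d$, has the form
\begin{equation}
A_0+A_2\,z^j_0z^{j'}_d.\label{sim}
\end{equation}
The coefficients are computable rationals. We have $A_1=0$ unless a public sign is read, and $A_2=0$ unless two distinct public signs are read. For $|d|\ge2$ the two displays are conditionally independent, so $A_0=0$.

Define $r$ by replacing each product of two coordinates of $(z^J,\eta)$ in these conditional means by the corresponding entry of $\gamma$. This covers also the products of a display track with a track of $\eta$, and of two tracks of $\eta$. The random encoding of an admissible source then has the table $r$ and entropy $c_1+h(z,\eta)$.

Conversely, take any source with the table $r$. Suppose that a linear equation among the tracks of two displays always holds under the explicit rule. Its mean square has the form (\ref{sim}) and vanishes for all signs, so $r$ enforces it. This applies to (\ref{display}) and to the following equalities between tracks:
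\begin{itemize}
\item all displays at time $t$ have the same sign $\sigma_t$;
\item two views at time $t$ agree on their common bits;
\item $\sigma_t$ times a share in the $u'$ of frame $t$ equals $\sigma_{t+1}$ times that share in the $u$ of frame $t+1$.
\end{itemize}
The views therefore assemble into valid frames, and the source is an encoding of some $(z,\eta)$ obeying $\mathcal R$. On the tracks $(z^J,\eta)$ the table $r$ coincides with $\gamma$. The entropy is at most $c_1+h(z,\eta)$.
\end{proof}

We now write all the tracks as a single binary message. As in the example, the walls provide the clock.

\begin{lemma}\label{serial}
For any number of tracks one can compute an integer $P_0$, and for each positive multiple $P$ of $P_0$ a rational affine map $r\mapsto C$, such that $C$ has range $3P$ and $H(C)=H(r)/P$ for every table $r$.
\end{lemma}

\begin{proof}
First add a copy of every track, and let $m\ge2$ be the new number of tracks. This does not change $H(r)$. A source that matches the entries of the enlarged table with $i\ne j$ now matches all of them.

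Let $P_0=20m\cdot10^{8m+2}$ and $M=P/(20m)$. We draw a directed graph $\Gamma$ on the circle $\Z_P$. Put $m$ \emph{anchors} at spacing $20M$. Join each anchor to the next by two paths, one with four edges of length $5M$ and one with five edges of length $4M$. Number the vertices $v=1,\dots,8m$ and move vertex $v$ forward by $10^v$. All edge lengths now lie in $[3.99M,5.01M]$. Modulo $M$, the distance from $v$ to $v'$ is $10^{v'}-10^v$. A signed sum of at most four such differences vanishes modulo $M$ only if each power of ten cancels. We call this property \emph{independence}. Repeat $\Gamma$ periodically along $\Z$.

Given a source $x$, assign $x^i_t$ to anchor $i$ of period $t$. Between successive anchors follow the four-edge path if their values agree, and the five-edge path otherwise. Let $X$ be the message whose walls are the visited vertices, with $D=x^i_t$ at the anchors. This is consistent with the alternation of signs. Each bit of $X$ equals the value of one of the two adjacent anchors, up to sign, by a rule that depends only on its position.

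After a uniform shift, the autocorrelation function of $X$ is therefore a rational affine function of the table of $x$, and it has range $3P$. We use this function to define $C$ for every table $r$. Since $h(X)=h(x)/P$, we obtain $H(C)\ge H(r)/P$.

The wall correlation (\ref{walls}) of such a message satisfies three linear identities:
\begin{enumerate}
\item For $0<d<15.5M$, we have $B(d)=0$ unless $d$ is the length of a path with at most three edges.
\item $-\sum_{0<d<6M}d\,B(d)=1$, because the gaps cover the line.
\item If $i\ne j$ are anchors at positions $s_i,s_j$, then $P\,B(s_j-s_i+dP)=r_{ij}(d)$, by independence.
\end{enumerate}
These identities hold for every table $r$, because the tables of actual sources affinely span all tables \cite{span}.

Now let $X$ be any source with autocorrelation function $C$. Its shortest gap $d$ has $B(d)<0$, so $d\ge3.99M$ by identity~1. Hence, for $d<6M$, the density of gaps of length $d$ is $-B(d)$. By identity~2 these gaps almost surely cover the line. By identity~1 each of them is the length of an edge, and by independence that edge is unique.

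Sums of one, two, three, and at least four gaps lie in disjoint intervals. For $j=2,3$ and $d$ in the $j$th interval, $(-1)^jB(d)$ is thus the density of $j$ successive gaps with total length $d$. By identity~1 every such total is the length of a path from some $v$ to some $v'\ne v$. By independence the $j$ edges form a unit flow from $v$ to $v'$. Since $\Gamma$ has no directed cycle of length three or less, they form a path when suitably ordered.

In particular, each edge read from $X$ either follows or precedes the previous one in $\Gamma$. The direction cannot change, for then two of three successive edges would have the same head or the same tail. So $X$ or its mirror image is a shift of a message of the kind constructed above.

The direction is invariant under shifts. Reflecting $X$ whenever it runs backwards changes neither $C$ nor $h(X)$. The anchors then define a source $x$ with $h(X)=h(x)/P$. Identity~3, applied to the correlations of $x$ and to $r$, shows that $x$ has the table $r$. Hence $H(C)\le H(r)/P$.
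\end{proof}

It remains to let the last coordinate of $\phi$ release a large amount of entropy without changing any correlation. Frustration does this. The randomization below is in the spirit of Kilian's randomized group products \cite{kilian}.

Fix an odd $N\ge3$. A \emph{loop} consists of signs $\epsilon_1,\epsilon_2,\epsilon_3$ and shifts $\tau_1,\tau_2,\tau_3\in\Z_N$, all constant in time, together with signs $\kappa_t$ and positions $p_t\in\Z_N^3$ that satisfy
\begin{equation}
p_{t,i+1}=\epsilon_i\,p_{t,i}+\tau_i\qquad(i\bmod3).\label{loop}
\end{equation}
If $\epsilon_1\epsilon_2\epsilon_3=-1$ the loop is frustrated, and (\ref{loop}) has exactly one solution because $N$ is odd. Otherwise it has $N$ solutions or none. The tracks $\eta_t$ of the loop are the six displays, with sign $\kappa_t$, of
\[
(\epsilon_i,\tau_i,p_{t,i})\qquad\text{and}\qquad(\epsilon_i,\tau_i,\kappa_t\kappa_{t+1}),\qquad i=1,2,3.
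\]

A \emph{random loop} with a given product $\epsilon_1\epsilon_2\epsilon_3$ is drawn as follows. Choose the $\epsilon_i$ uniformly with that product. Choose $p^*\in\Z_N^3$ uniformly, and define the $\tau_i$ so that $p^*$ solves (\ref{loop}). At each time choose $\kappa_t$ and a solution $p_t$ uniformly and independently.

The table of a random loop is rational and \emph{does not depend on the product}. Indeed, the signs $\kappa_t$ make a correlation vanish if $|d|\ge2$, or if it involves positions at two different times. At any single time, $p_t$ is uniform and independent of the $\epsilon_i$, and $\tau_i=p_{t,i+1}-\epsilon_ip_{t,i}$. Every remaining correlation thus involves at most two of the $\epsilon_i$, and any two of them are independent and fair.

Conversely, every source with this table is a loop. The table enforces (\ref{display}). It also enforces the equalities between tracks which say that the six displays have a common sign, agree on $\epsilon_i$ and $\tau_i$, and obey (\ref{loop}). Finally, let $\omega_t$ be the last entry of a display of the second kind. For every $\chi$, the table enforces that $\kappa_t\omega_t\chi(\epsilon_i,\tau_i)$ at time $t$ equals $\kappa_{t+1}\chi(\epsilon_i,\tau_i)$ at time $t+1$. The choice $\chi=1$ gives $\omega_t=\kappa_t\kappa_{t+1}$, and the other choices make $\epsilon_i$ and $\tau_i$ constant.

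\begin{proof}[Proof of Theorem \ref{main}]
(a) The eigenvalue $\lambda(y)$ is computable for rational $y$. We can therefore list the inequalities $s\le u-\sum_{d\le K}y_dC_d(\theta)$, for all $K$, all rational $y$, and all rational $u>\log_2\lambda(y)$. By (\ref{HK}) and (\ref{H}), the function (\ref{g}) that they define is $H(C(\theta))$.

(b) Take $G$ and $\rho$ from Lemma~\ref{hier}. A \emph{state} consists of a vertex of $G$, of $q+3$ signs $\kappa,\kappa^a,\kappa^b,\kappa^1,\dots,\kappa^q$, and of three signs $\epsilon_i$ with $\epsilon_1\epsilon_2\epsilon_3=2\phi_{q+1}-1$. Its vector $z$ lists a constant $+1$, a binary code of the state, and the public signs
\begin{equation}
a\pm(1-a^2)\kappa^a;\qquad b\pm(1-b^2)\kappa^b;\qquad\kappa^j,\ (1-2\phi_j)\kappa^j\quad(j\le q);\qquad\kappa,\ \kappa\epsilon_1,\ \kappa\epsilon_2,\ \kappa\epsilon_3.\label{public}
\end{equation}
Let $\mathcal R$ consist of the pairs of such vectors whose vertices form an edge, and the negatives of these pairs. Neither $\mathcal R$ nor the set of public coordinates depends on $N$. The additional tracks $\eta$ are those of a loop.

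Define the table $\gamma(\theta)$ as follows. The first $q+2$ pairs in (\ref{public}) have equal-time correlations $2\rho-1$, $2\rho-1$ and $1-2\theta_j$. The last four signs, together with $\eta$, have the correlations that they have in a random loop. All other off-diagonal entries, and all other entries with $d\ne0$, vanish. We claim that the maximum in Lemma~\ref{mask} is
\begin{equation}
q+4+g(\theta)\log_2N.\label{claim}
\end{equation}

Take an admissible source $(z,\eta)$. The first coordinate of $z_t$ is constant in time. Negating all tracks whenever it is $-1$ changes neither the table nor the entropy, so assume that it is $+1$. The labels $a$ and $b$ are the averages of the first two pairs in (\ref{public}), so the walk on $G$ is orthogonal. Also $\av{\phi_j}=\theta_j$ for $j\le q$. By Lemma~\ref{hier}(i), the walk has entropy at most one and $\av{\phi_{q+1}}\le g(\theta)$. In particular, no admissible source exists when $g(\theta)=-\infty$.

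The tracks $\eta$ form a loop, and the table identifies its $\kappa_t$ and $\epsilon_i$ with those of the state. The $q+3$ signs add at most $q+3$ bits per step. The positions $p_t$ add at most $\log_2N$ bits when $\phi_{q+1}=1$, and none otherwise. So the entropy is at most (\ref{claim}).

For equality, take the walk of Lemma~\ref{hier}(ii) with $\av\phi=(\theta,g(\theta))$. Add independent fair signs $\kappa^a,\kappa^b,\kappa^j$ and a random loop with product $2\phi_{q+1}-1$. This source has the table $\gamma(\theta)$ and entropy (\ref{claim}). Lemmas~\ref{mask} and \ref{serial} now give (\ref{univ}), with $c=c_1+q+4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{values}]
Number all programs by $e\ge1$. Let $\alpha_{e,j}$ be the minimum of $1$ and the rationals in $[0,1]$ that program $e$ prints within $j$ steps. The limits $\alpha_e=\inf_j\alpha_{e,j}$ are all the upper semicomputable numbers in $[0,1]$. Define a single effectively concave $g$, with $q=2$, by the inequalities
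\[
s\le\alpha_{e,j}+e^2(e+1)^2\big(\theta_2-2\theta_1/e+1/e^2\big),\qquad e,j\ge1.
\]
At $\theta=(1/e',1/e'^2)$ the last term is zero for $e=e'$ and at least one for $e\ne e'$. Hence $g(1/e,1/e^2)=\alpha_e$. Theorem~\ref{main} then computes from $e$ a rational $C$ of range $3P$ with
\[
H(C)=(c+\alpha_e\log_2N)/P.
\]

(a) Necessity is Theorem~\ref{main}(a) with $q=0$. For sufficiency take $N=3$. Every upper semicomputable number in $[c/P,(c+1)/P]$ is obtained for some $e$. For $P=jP_0$ with $j\ge c$ these intervals overlap, and they cover $(0,1/P_0]$.

(b) Choose $N$ with $1+(\log_2N)/c>A^2$, and put $k=3P_0$. Given a Turing machine, let program $e$ print $0$ if and when the machine halts. Then $\alpha_e=0$ if it halts and $\alpha_e=1$ if it does not. An estimate of $R^\star$ within a factor $A$ would decide which.

(c) Take $q=0$, and let $g\in(0,1)$ be upper semicomputable but not computable. Adjoin to $G$ three components with $\phi=0$, each with all possible edges, including self-edges. The first has two vertices labeled $(a,b)=(\pm1,0)$, the second has two labeled $(0,\pm1)$, and the third has one labeled $(0,0)$. On these components $a_0b_d=0$ identically and $h\le1$. Every orthogonal walk on the enlarged graph thus still has $h\le1$ and $\av\phi\le g$, and (\ref{univ}) remains true.

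The mixture of the uniform walks on the three new components, with weights $\rho,\rho,1-2\rho$, has the correlations required in Lemma~\ref{hier}(ii). The remaining steps of the construction use finite memory and rational probabilities. They turn this mixture into a finite-state source with autocorrelation function $C$.
\end{proof}

These results mark the limits of the transfer-matrix approach to correlated messages. The rates obtained from $H^{(K)}$ always increase to the capacity. Inside the phase space, Theorem~\ref{interior} says how large $K$ must be. On its boundary, where the entropy was seen to drop abruptly in Ref.~\cite{KR}, the height of the drop can be uncomputable. For such a $C$ no computable rule gives a $K$ that suffices for a prescribed accuracy. By Theorem~\ref{values}(c), this happens even for autocorrelations that a finite-state source produces.

The ranges in our construction are enormous, and $h_0$ is correspondingly small. We have not determined the least range at which an uncomputable capacity occurs, nor which entropies above $h_0$ are possible. Whether the constant $c$ in Eq.~(\ref{univ}) can be removed altogether also remains open.

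\begin{thebibliography}{99}
\bibitem{slow}Clear the denominators in the list. Write $n=2^{i-1}n'$ with $n'$ odd, and run the program for $n$ steps. If it has printed its $i$th inequality, and the absolute values of the coefficients (including the constant) sum to at most $n$, take that inequality. Otherwise put $\ell_n=0$.
\end{thebibliography}

\end{document}
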